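# Two Gaussian columns suffice for deep equilibrium kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic gradient descent (SGD) is applied to the features of a wide latent variable model, the inner products of those features follow a deterministic recursion. This is the main theorem of Tsuchida & Ong (2023), whose proof rests on a bound for the extreme singular values of a Gaussian matrix. We give a short proof that needs no random matrix theory and no tail bound beyond Chebyshev's inequality. In a suitable basis, the residuals in one step of SGD depend on only two columns of the Gaussian matrix. The factor by which the transposed matrix stretches their squared length is therefore trapped between two chi-squared variables. A weighted law of large numbers, which we also prove, then gives the recursion. The argument covers every limit path in the original theorem, unbounded and discontinuous activations, and singular kernel matrices.

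## 1 Wide networks, implicit features and deep equilibrium kernels

A random neural network is often easier to describe as it becomes wider. Its individual features remain random, but their inner products settle on a deterministic kernel (Neal, 1995). Each further layer applies a fixed map to that kernel (Poole et al., 2016; Daniely et al., 2016).

Implicit models obtain their features by running an iterative solver (Bai et al., 2019). Tsuchida & Ong (2023) showed that a solver can also induce a map on kernels. They apply SGD to the features of an exponential family model and call the limiting inner product a deep equilibrium kernel (DEK). We refer to their paper as TO.¹

A step of SGD differs from a feedforward layer in that it uses one Gaussian matrix $\mathsf V\in\mathbb R^{d\times m}$ twice. It computes a residual from $\mathsf V\psi$ and then multiplies that residual by $\mathsf V^\top$. TO deal with this dependence through the fact that $\mathsf V\mathsf V^\top/m$ is close to the identity in all directions at once.

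¹ Statement numbers, and comments on the text of TO, refer to its anonymous review version.

### 1.1 Our contribution: an elementary proof of the kernel update rule

**Features and kernels** Two inputs $X_1,X_2$ have features $\psi_1^{(t)},\psi_2^{(t)}\in\mathbb R^m$ after $t$ steps. Their Gram matrix $\overline\Psi^{(t)}$ has entries $\psi_i^{(t)\top}\psi_j^{(t)}$. The DEK $\Psi^{(t)}$ is its limit in probability as $m\to\infty$.

**Theorem 2 and Corollary 3 (informal; Theorem 4 and Corollary 5 of TO).** *If $d\to\infty$ and $d/m\to0$, the DEK exists and obeys $\Psi^{(t+1)}=\mathsf G(\Psi^{(t)})$ for an explicit map $\mathsf G$. When $\mathsf G$ is a contraction, the DEK tends to its unique fixed point.*

**Contributions** We show that control of all directions is unnecessary. The two features lie in a plane, so any combination $y$ of the residuals depends on only two columns of $\mathsf V$ after a change of basis. This gives
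$$
\chi^2_{m-2}\ \le\ \frac{\|\mathsf V^\top y\|^2}{\|y\|^2}\ \le\ \chi^2_{m-2}+\chi^2_{2d}. \tag{1}
$$
Both bounds are asymptotic to $m$ when $d/m\to0$. What remains is an average of independent terms. We also make explicit two conventions that the theorem needs (§ 3.1), and correct a transposed pair of subscripts in its statement (Remark 4).

## 2 Background

We recall fixed points, the statistical model and neural network kernels, together with the earlier arguments on which ours draws.

### 2.1 Fixed points

**Theorem 1 (Banach).** *Let $F$ map a non-empty complete metric space to itself, with Lipschitz constant less than $1$. Then $F$ has exactly one fixed point, and the iterates of $F$ converge to it from every starting point.*

### 2.2 Exponential families

Consider densities $h(y)\exp\big(T(y)\eta-A(\eta)\big)$, where the log partition function $A$ is smooth and strictly convex on an open interval $\mathbb H$. TO set $\eta=R(a)$ for a differentiable $R:\mathbb R\to\mathbb H$. Differentiating the log likelihood in $a$ produces two activations,
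$$
\rho\triangleq R',\qquad \sigma\triangleq(A'\circ R)\,\rho .
$$
To include the ReLU, we also allow a continuous $R$ that fails to be differentiable at finitely many points. At those points $\rho$ may be given any value.

### 2.3 Kernels and Gaussian matrices in wide networks

**Neural network kernels** Let $Z\sim\mathcal N(0,1)$, and let $\mathcal A$ be the set of Borel functions $f$ with $\mathbb Ef(aZ)^2<\infty$ for every real $a$. For $f,g\in\mathcal A$ define
$$
\kappa_{f,g}(\Sigma)\triangleq\mathbb E\big[f(\xi)g(\xi')\big],\quad(\xi,\xi')\sim\mathcal N(0,\Sigma),\qquad\kappa_f\triangleq\kappa_{f,f}.
$$
Long & Sedghi (2019) and Hanin (2021) prove limit theorems for feedforward networks with measurable activations under growth conditions. Lemma 6 below combines this kind of statement with the weak law for weighted sums (Jamison et al., 1965), and is proved by a standard approximation argument. Long & Sedghi also check that limiting variances stay positive, as we do in Lemma 7.

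**Reusing a Gaussian matrix** Separating the part of a Gaussian matrix that has been observed from an independent remainder is the conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011). Yang (2020) develops it for general programs that use both a matrix and its transpose, with polynomially bounded nonlinearities. Mosig García (2026) obtains rates for backward passes under Lipschitz and non-degeneracy conditions. Inequality (1) is a one-step instance of this technique. We need none of these general theorems, because $\mathsf V$ is redrawn at every step and its observed part is small enough to bound without computing it.

### 2.4 Notation

Functions act on vectors coordinatewise, $\odot$ is the coordinatewise product, and $e_1$ is the first coordinate vector. The indices $i,j$ range over $\{1,2\}$. The cone of positive semidefinite $2\times2$ matrices is $\mathbb S^2_+$, and for $\Phi\in\mathbb S_+^2$ we put
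$$
\Phi_{[ij]}\triangleq\begin{pmatrix}\Phi_{ii}&\Phi_{ij}\\\Phi_{ij}&\Phi_{jj}\end{pmatrix}.
$$
A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Unless stated otherwise, limits are taken as $m\to\infty$ with $t$ fixed. Dependence on $m$ is usually suppressed.

## 3 Main results

We give the setting in § 3.1, illustrate the mechanism in § 3.2, and state the theorem in § 3.3.

### 3.1 Setup

**Stochastic gradient descent** A random mapping $\Gamma$ turns input $X_i$ into data with sufficient statistics $T_i\triangleq T(\Gamma(X_i))\in\mathbb R^d$. For $\lambda>0$, the sample loss in objective (17) of TO is, up to an additive constant,
$$
L(\phi;X_i,\mathsf V)=\frac1d\Big(\mathbf 1^\top A(R(\mathsf V\phi))-T_i^\top R(\mathsf V\phi)+\frac\lambda2\sqrt{md}\,\|\phi\|^2\Big).
$$
Step $t$ has size $\alpha^{(t)}$. It uses the same standard Gaussian matrix $\mathsf V^{(t)}\in\mathbb R^{d\times m}$ for both inputs, drawn independently of $\Gamma$, the initial features and the earlier matrices. With $\beta^{(t)}\triangleq\alpha^{(t)}\lambda\sqrt{m/d}$, the gradient step reads
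$$
\psi_i^{(t+1)}=(1-\beta^{(t)})\psi_i^{(t)}+\beta^{(t)}\frac{\mathsf V^{(t)\top}u_i}{\lambda\sqrt{md}},\qquad
u_i\triangleq T_i\odot\rho(\mathsf V^{(t)}\psi_i^{(t)})-\sigma(\mathsf V^{(t)}\psi_i^{(t)}). \tag{2}
$$
We call $u_i$ the residual.

**Assumptions** The following correspond to Assumptions 1, 2(a), 3 and 4 of TO.

**Assumption 1.** *$d\to\infty$ and $d/m\to0$.*

**Assumption 2.** *$\beta^{(t)}\to1$ for each $t$.*

**Assumption 3.** *$\rho,\sigma\in\mathcal A$.*

Assumption 3 says exactly that the kernels $\kappa_\rho$ and $\kappa_\sigma$ in the conclusion are finite. TO phrase square integrability in terms of the residual. Appendix B.1 shows that our proof covers that form too.

**Assumption 4.** *The averages $T_i^\top T_j/d$ and $T_i^\top\mathbf 1/d$ have finite expectations $C_{ij}$ and $\mu_i$, to which they converge in probability. No coordinate dominates: $\|T_i\|_\infty/\sqrt d\to0$ in probability.*

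The last clause is implicit in TO, who treat the coordinates of $T_i$ as copies of one random variable. It holds whenever each coordinate has one of finitely many fixed square-integrable laws, because $d\,\mathbb P(\tau^2>\epsilon d)\to0$ if $\mathbb E\tau^2<\infty$. This includes every mapping $\Gamma$ in TO. We do not require independent coordinates.

**Initialisation** The statement in TO leaves the initial features unspecified. We allow any initial features, random or not, for which $\overline\Psi^{(0)}$ converges in probability to a constant $\Psi^{(0)}$ and the following holds at $t=0$:
$$
\text{if }\Psi^{(t)}_{ii}=0,\text{ then }\rho\text{ is continuous at }0\text{ or }\psi_i^{(t)}=0\text{ almost surely for all }m. \tag{3}
$$
In particular, every initialisation with a fixed Gram matrix is allowed, whatever $\rho$ may be. Appendix B.2 shows that the theorem is false if either (3) or the last clause of Assumption 4 is dropped.

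### 3.2 Gaussian likelihood with the identity link

Take $A(\eta)=\eta^2/2$, $R(a)=a$, $T_1=0$, $\beta^{(0)}=1$ and $\psi_1^{(0)}=e_1$. The residual is $-v$, where $v$ is the first column of $\mathsf V^{(0)}$. The other columns are independent of $v$, so
$$
\overline\Psi^{(1)}_{11}=\frac1{\lambda^2}\cdot\frac{\|v\|^2}{d}\cdot\frac{\|v\|^2+Q_0}{m},\qquad Q_0\sim\chi^2_{m-1}.
$$
If $d\to\infty$ and $d/m\to\gamma$, the limit is $(1+\gamma)/\lambda^2$; compare Yang (2020, § 1.2). The reused column contributes the term $\gamma$, which Assumption 1 removes.

### 3.3 General case

**Theorem 2.** *In the setting of § 3.1, under Assumptions 1–4, $\overline\Psi^{(t)}$ converges in probability to a deterministic $\Psi^{(t)}$ for every $t$. The limits satisfy $\Psi^{(t+1)}=\mathsf G(\Psi^{(t)})$, where*
$$
\mathsf G(\Phi)_{ij}=\frac1{\lambda^2}\Big(C_{ij}\,\kappa_\rho-\mu_i\,\kappa_{\rho,\sigma}-\mu_j\,\kappa_{\sigma,\rho}+\kappa_\sigma\Big)(\Phi_{[ij]}). \tag{4}
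$$

Appendix A contains the complete proof.

**Corollary 3.** *If in addition $\mathsf G$ is a contraction on $\mathbb S^2_+$ in some norm, then as $t\to\infty$ the DEK converges to the unique solution of $\Psi=\mathsf G(\Psi)$.*

*Proof.* Every $\Phi\in\mathbb S_+^2$ is the Gram matrix of an allowed initialisation. By Theorem 2, $\mathsf G(\Phi)$ is a limit of Gram matrices, so it lies in the closed set $\mathbb S_+^2$. Apply Theorem 1. ∎

**Remark 4.** The statement in TO pairs $\mu_i$ with $\kappa_{\sigma,\rho}$ and $\mu_j$ with $\kappa_{\rho,\sigma}$. This is a misprint. In (2), $T_i$ multiplies $\rho$ evaluated at the $i$th feature, and the expansion in the proof of their Lemma 18 agrees with (4).

## 4 Comparison with the original proof

The only earlier proof of Theorem 2 that we know is the one in TO, through their Lemmas 16–18. We share with it the update (2) and the expansion of $u_i^\top u_j$ into four sums. The two probabilistic steps differ.

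**Removing $\mathsf V\mathsf V^\top$** TO import an exponential tail bound for $\|\mathsf V\mathsf V^\top/m-\mathsf I\|_{\rm op}$ (Wainwright, 2019, Example 6.2). That bound is derived from Gaussian comparison inequalities and concentration of measure. The elementary identity $\mathbb E\|\mathsf V\mathsf V^\top/m-\mathsf I\|_F^2=d(d+1)/m$ cannot replace it, since it would require $d^2/m\to0$. This excludes even the path $m=d^{3/2}$ in their experiments. Lemma 5 handles all of $d/m\to0$ in a few lines, using the mean and variance of a chi-squared variable.

**Averaging** The law of the summands changes with $m$. At this point TO appeal to a law of large numbers and pass a limit through the activations. Lemma 6 proves the required statement with one variance bound and one approximation. Lemma 7 concerns only activations that are discontinuous at the origin, and can be skipped for all others.

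## 5 Conclusion

The DEK update rule follows from two elementary facts. The residuals see only two columns of the Gaussian matrix, and their inner products are weighted averages of independent variables. Neither fact requires control of the spectrum of that matrix, Lipschitz activations or an invertible Gram matrix.

## A Analysis

Lemma 5 removes the factor $\mathsf V^\top$ from (2). Lemma 6 evaluates the inner products of the residuals. Lemma 7 carries condition (3) from one step to the next.

**Lemma 5.** *Let $\mathsf V\in\mathbb R^{d\times m}$ be standard Gaussian, with $m\ge3$. Fix $\phi_1,\phi_2\in\mathbb R^m$, and let $y\in\mathbb R^d$ be any measurable function of $(\mathsf V\phi_1,\mathsf V\phi_2)$. Then $\|\mathsf V^\top y\|^2=Q\|y\|^2$ for a random variable $Q$ with*
$$
\mathbb E\,|Q/m-1|\le\sqrt{2/m}+(2d+2)/m .
$$

*Proof.* Choose an orthonormal basis of $\mathbb R^m$ whose first two vectors span a plane containing $\phi_1$ and $\phi_2$. In this basis $\mathsf V$ is still standard Gaussian. Let $\mathsf V_\parallel$ consist of its first two columns and $\mathsf V_\perp$ of the others. Put $n=y/\|y\|$, or $n=e_1$ if $y=0$, and set
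$$
Q\triangleq\|\mathsf V^\top n\|^2=\|\mathsf V_\perp^\top n\|^2+\|\mathsf V_\parallel^\top n\|^2 .
$$
The unit vector $n$ is a function of $\mathsf V_\parallel$, so it is independent of $\mathsf V_\perp$. The first term is therefore $\chi^2_{m-2}$, with mean $m-2$ and variance at most $2m$. The second is at most the sum of the squared entries of $\mathsf V_\parallel$, which is $\chi^2_{2d}$ and has mean $2d$. ∎

**Lemma 6.** *Let $f,g\in\mathcal A$. For each $m$, let $(\xi_k,\xi'_k)_{k\le d}$ be independent $\mathcal N(0,\Sigma_m)$ pairs and let $(w_k)_{k\le d}$ be real numbers. Suppose that, for a constant $B$,*
$$
\Sigma_m\to\Sigma,\qquad\sum_kw_k\to w,\qquad\sum_k|w_k|\le B,\qquad\max_k|w_k|\to0 .
$$
*If $\Sigma_{11}=0$, suppose that $f$ is continuous at $0$ or that $\xi_1=0$ for all $m$. Suppose the same of $g$ and $\xi_1'$ if $\Sigma_{22}=0$. Then*
$$
D_m(f,g)\triangleq\sum_kw_kf(\xi_k)g(\xi_k')-w\,\kappa_{f,g}(\Sigma)\longrightarrow0\quad\text{in }L^1 .
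$$

*Proof.* Suppose first that $f$ and $g$ are bounded and continuous. The mean of $D_m$ tends to zero, because $\mathcal N(0,\Sigma_m)\to\mathcal N(0,\Sigma)$ weakly. Its variance is at most $\|f\|_\infty^2\|g\|_\infty^2B\max_k|w_k|\to0$. This settles the bounded continuous case.

In general, let $a_m\to a$ be the standard deviations of $\xi_1$, and let $p_b$ be the density of $bZ$. Given $\epsilon>0$, there is a bounded continuous $\tilde f$ such that
$$
\mathbb E\,(f-\tilde f)(bZ)^2\le\epsilon^2\quad\text{for }b=a\text{ and for }b=a_m\text{ with }m\text{ large}. \tag{5}
$$

- If $a>0$, then $p_b\le4p_{2a}$ for $a/2\le b\le2a$. It suffices to approximate $f$ in $L^2(p_{2a})$, where bounded continuous functions are dense.
- If $a=0$, take $\tilde f\equiv f(0)$. There is nothing to check if every $a_m$ is zero. Otherwise $f$ is continuous at $0$, so $|f-\tilde f|\le\epsilon/2$ on some $[-\delta,\delta]$. Outside this interval, $p_b\le p_\delta$ for $0<b\le\delta$, and $p_b\to0$ as $b\to0$. Dominated convergence gives (5).

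Choose $\tilde g$ in the same way. By (5) with $\epsilon=1$, the $L^2$ norms of $f$ and $g$ under their respective marginals are bounded by some $M$, both for large $m$ and in the limit. Writing $fg-\tilde f\tilde g=(f-\tilde f)g+\tilde f(g-\tilde g)$ and using Cauchy–Schwarz, we get
$$
\mathbb E\,|D_m(f,g)-D_m(\tilde f,\tilde g)|\le2B\epsilon(2M+\epsilon)
$$
for large $m$. Let $m\to\infty$ and then $\epsilon\to0$. ∎

The next lemma uses one fact from real analysis. A function that is differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21).

**Lemma 7.** *Let $\Psi^{(t)}\in\mathbb S_+^2$ and $\Psi^{(t+1)}=\mathsf G(\Psi^{(t)})$. Under Assumptions 3 and 4, if (3) holds at $t$, then it holds at $t+1$.*

*Proof.* We may assume that $\rho$ is discontinuous at $0$ and that $\Psi^{(t+1)}_{ii}=0$. With $\xi\sim\mathcal N(0,\Psi_{ii}^{(t)})$, formula (4) gives
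$$
0=(C_{ii}-\mu_i^2)\,\mathbb E\rho(\xi)^2+\mathbb E\big(\mu_i\rho(\xi)-\sigma(\xi)\big)^2. \tag{6}
$$
Both terms vanish, since $C_{ii}\ge\mu_i^2$ by Cauchy–Schwarz.

Suppose $\Psi^{(t)}_{ii}>0$. Then $A\circ R-\mu_iR$ has derivative zero almost everywhere. By the quoted fact, applied between the exceptional points of $R$, this continuous function is constant. A strictly convex function takes each value at most twice, so $R$ takes at most two values and, being continuous, is constant. Then $\rho\equiv0$, which contradicts its discontinuity.

Hence $\Psi_{ii}^{(t)}=0$, and $\psi_i^{(t)}=0$ by (3). Now $\mathbb E\|u_i\|^2/d$ equals the right side of (6). So $u_i=0$ and $\psi_i^{(t+1)}=0$ almost surely. ∎

**Proof of Theorem 2.** We use induction on $t$. Suppose that $\overline\Psi^{(t)}\to\Phi\triangleq\Psi^{(t)}$ in probability and that (3) holds at $t$, as is the case for $t=0$. By Lemma 7, it suffices to show that $\overline\Psi^{(t+1)}\to\mathsf G(\Phi)$ in probability. Write $\mathsf V=\mathsf V^{(t)}$ and $\phi_i=\psi_i^{(t)}$.

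*Deterministic data and features.* Suppose first that $T_i$ and $\phi_i$ are non-random. The pairs $(\xi_k,\xi_k')=((\mathsf V\phi_i)_k,(\mathsf V\phi_j)_k)$ are independent centred Gaussians with covariance $\overline\Psi^{(t)}_{[ij]}\to\Phi_{[ij]}$, and
$$
\frac{u_i^\top u_j}{d}=\frac1d\sum_{k=1}^d\big(T_{ik}\rho(\xi_k)-\sigma(\xi_k)\big)\big(T_{jk}\rho(\xi_k')-\sigma(\xi_k')\big).
$$
Expanding gives four sums with weights $w_k=x_kx_k'/d$, where $x\in\{T_i,\mathbf 1\}$ and $x'\in\{T_j,\mathbf 1\}$. By Assumptions 1 and 4:

- the total weights tend to $C_{ij}$, $\mu_i$, $\mu_j$ and $1$;
- $\sum_k|w_k|\le\|x\|\|x'\|/d$ is bounded;
- $\max_k|w_k|\le\|x\|_\infty\|x'\|_\infty/d\to0$.

Condition (3) supplies the remaining hypothesis of Lemma 6, since $\sigma$ is continuous wherever $\rho$ is. Hence $u_i^\top u_j/d\to\lambda^2\mathsf G(\Phi)_{ij}$ in probability.

Put $z_i=\mathsf V^\top u_i/(\lambda\sqrt{md})$. Apply Lemma 5 to $y=u_1$, $u_2$ and $u_1+u_2$. In each case $Q/m\to1$ in probability by Assumption 1, so $\|\mathsf V^\top y\|^2/(md)$ has the same limit as $\|y\|^2/d$. By polarisation, $z_i^\top z_j\to\mathsf G(\Phi)_{ij}$ in probability. Finally, (2) and Assumption 2 give
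$$
\|\psi_i^{(t+1)}-z_i\|=|1-\beta^{(t)}|\,\|\phi_i-z_i\|\to0
$$
in probability. Thus $\overline\Psi^{(t+1)}\to\mathsf G(\Phi)$ in probability.

*Random data and features.* Place all widths on one probability space. Every subsequence has a further subsequence along which $\overline\Psi^{(t)}$ and the statistics in Assumption 4 converge almost surely. Since $\mathsf V$ is independent of $(T_1,T_2,\phi_1,\phi_2)$, the deterministic case shows that along this further subsequence, for each $\epsilon>0$,
$$
\mathbb P\big(\|\overline\Psi^{(t+1)}-\mathsf G(\Phi)\|>\epsilon\ \big|\ T_1,T_2,\phi_1,\phi_2\big)\to0\quad\text{almost surely}.
$$
Bounded convergence removes the conditioning. As the first subsequence was arbitrary, the whole sequence converges in probability. ∎

## B Other considerations

### B.1 The residual form of Assumption 3

TO assume that $\tau_i\rho(aZ)-\sigma(aZ)$ is square integrable for every $a$, where $\tau_i$ is a coordinate of $T_i$, independent of $Z$.

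If some $\tau_i$ is not almost surely constant, then for each $a$ Fubini's theorem gives two distinct numbers $s$ for which $s\rho(aZ)-\sigma(aZ)\in L^2$. Subtracting shows that $\rho\in\mathcal A$, and then $\sigma\in\mathcal A$.

Otherwise $T_i=\mu_i\mathbf 1$ and $u_i=f_i(\mathsf V\phi_i)$, where $f_i=\mu_i\rho-\sigma\in\mathcal A$. Apply Lemma 6 once, to $(f_i,f_j)$ with weights $1/d$, and omit the first term of (6). The same proof then gives $\mathsf G(\Phi)_{ij}=\lambda^{-2}\kappa_{f_i,f_j}(\Phi_{[ij]})$, which is (4) with its terms collected under one expectation.

### B.2 Why the two conventions are needed

Take $A(\eta)=\eta^2/2$ and $R=\mathrm{ReLU}$, with $\rho(0)=1/2$ as in TO, and let $\lambda=\beta^{(0)}=1$. By Lemma 5, $\overline\Psi_{11}^{(1)}$ has the same limiting distribution as $\|u_1\|^2/d$. Let $v$ be the first column of $\mathsf V^{(0)}$.

**A dominant coordinate** Let $\psi_1^{(0)}=e_1$ and $T_1=\pm\sqrt d\,e_1$, with a fair random sign. The averages in Assumption 4 converge to their expectations $C_{11}=1$ and $\mu_1=0$. However, $\|u_1\|^2/d-\mathbb 1\{v_1>0\}\to1/2$ in probability, so there is no deterministic limit.

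**A vanishing but non-zero initial feature** Let $T_1=\mathbf 1$. The choices $\psi_1^{(0)}=0$ and $\psi_1^{(0)}=e_1/m$ both have $\Psi_{11}^{(0)}=0$. The first gives $\|u_1\|^2/d=1/4$. The second gives $u_{1k}=(1-v_k/m)\mathbb 1\{v_k>0\}$, so $\|u_1\|^2/d\to1/2$. Without (3), therefore, $\Psi^{(1)}$ need not be a function of $\Psi^{(0)}$.
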